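\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\PNP}{\mathrm{P}^{\mathrm{NP}}}

\begin{document}

\title{How long can unchaining postpone a merge?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The methods $SL(\alpha)$ and $SL^*(\alpha)$ counter the chaining effect by postponing some merges of single linkage. We find the largest factor by which a merge can be postponed in a space of $n$ points. For $SL(\alpha)$ it equals, up to a polynomial factor, the number of partitions of $n$ into powers of $2\alpha+1$. For $SL^*(\alpha)$ it is $n^{(1+o(1))\sqrt{n/2}}$ for every fixed $\alpha$. Both rates occur on the real line. We then show that computing the merge heights of either method is complete for $\PNP$, and that single linkage, in spite of these factors, is essentially their best approximation in polynomial time unless $\mathrm P=\mathrm{NP}$.
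\end{abstract}

\maketitle

\begin{footnotesize}
Keywords: Hierarchical clustering, single linkage, unchaining, Rips complex, hardness of approximation.

MSC: 62H30, 68Q17, 05D99.
\end{footnotesize}

\tableofcontents

\section{Introduction}

A \emph{hierarchical clustering method} assigns to each pair of points $x,y$ of a finite metric space the height $u(x,y)$ at which they first share a block. For single linkage, $SL$, this is the least $t$ such that the points are joined by a chain with steps at most $t$. Carlsson and M\'emoli \cite{CM} characterized this method axiomatically and proved that it is stable. Its drawback is that one short edge is enough to merge two dense groups.

Mart\'inez-P\'erez proposed a remedy in \cite{MP1}. His method $SL(\alpha)$ keeps two nearby blocks apart while their Rips complexes have much larger dimension than every simplex joining them. A second method, $SL^*(\alpha)$, also refuses to merge big blocks through a bridge of small ones. A refused merge is not discarded: it is examined again at each later height, and in the end it takes place. We ask how late that can be.

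The closest earlier results are in \cite{MP2}, where it is suggested that the outputs of both methods be compared with that of $SL$. It is proved there that their heights satisfy $u_{SL}\le u_\alpha$ and $u_{SL}\le u^*_\alpha$. Equality holds on ultrametric spaces, and on spaces of $n$ points when $\alpha\ge (n-2)/2$ or $\alpha\geq n-1$, respectively. The behaviour of $SL(\alpha)$ near ultrametric spaces is studied in \cite{MP3}. We know of no earlier estimate, for fixed $\alpha$, of the largest ratios $u_\alpha/u_{SL}$ and $u^*_\alpha/u_{SL}$ on $n$ points. We call these the \emph{delays} and denote them by $\Lambda_\alpha(n)$ and $\Lambda^*_\alpha(n)$.

One might expect a linear answer, because a set connected at scale $t$ is a single simplex at scale $nt$. However, while two blocks wait they absorb new points, and these may give them a new reason to wait. The problem is to find how many points each such renewal costs. We prove that
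\[
\log\Lambda_\alpha(n)=\frac{\big(\log (n/\log n)\big)^2}{2\log(2\alpha+1)}+O(\log n)
\]
and
\[
\log\Lambda^*_\alpha(n)=\sqrt{n/2}\,\log n+O(\sqrt n\log\log n).
\]
See Theorems \ref{T1} and \ref{T2}. The upper bounds hold in all metric spaces, and the lower bounds are given by subsets of $\mathbb R$. Thus the rule about bridges changes the order of the delay, and it removes the parameter from the leading term.

These estimates also bear on the question of efficiency, which was left open in \cite{MP1}. The classical linkage methods run in polynomial time, and hardness results for them concern finer questions such as parallel computation; see \cite{B}. As the rules of $SL(\alpha)$ and $SL^*(\alpha)$ involve clique numbers, NP-hardness is to be expected, but one could hope for a useful approximation. We show that their heights are $\PNP$-hard to approximate even within the $(1-\varepsilon)$-th power of the delay. Since single linkage approximates them within the delay itself, the exponent is optimal. For $SL(\alpha)$, under a stronger complexity assumption, single linkage is optimal up to a polynomial factor. See Theorem \ref{T3}. The reduction starts from a theorem of Krentel \cite{Kr}. It uses Karp's encoding of satisfiability by cliques \cite{Ka}, and Goldschlager's device of carrying every bit together with its negation \cite{G}.

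The paper is arranged as follows.

Section \ref{S2} fixes the notation and recalls the two methods. Section \ref{S3} defines the delay and proves two lemmas common to both.

Section \ref{S4} treats $SL(\alpha)$ and Section \ref{S5} treats $SL^*(\alpha)$. Each begins with a small example, develops it into a construction, and proves the matching upper bound.

Section \ref{S6} applies the constructions to computational complexity, and Section \ref{S7} comments on the scope of the results.

\section{Background and notation}\label{S2}

The integer $\alpha\ge1$ is fixed, and the constants in $O(\cdot)$ depend only on it. Logarithms are natural.

Let $(X,d)$ be a finite metric space. A \emph{$t$-chain} is a sequence of points with consecutive distances at most $t$. The \emph{$t$-component} of a point is the set of points joined to it by $t$-chains. For $Y\subset X$, the simplices of the Rips complex $F_t(Y)$ are the nonempty subsets of $Y$ of diameter at most $t$. A simplex with $k+1$ points has dimension $k$.

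We call the positive distances in $X$ \emph{levels}. Both methods of \cite{MP1} produce partitions $\theta(t)$, $t\geq0$, which start with singletons and change only at levels. For a level $\tau$, let $\theta(\tau^-)$ be the partition just before $\tau$. Two distinct blocks $B,B'$ of $\theta(\tau^-)$ are \emph{adjacent} at $\tau$ if some simplex $\Delta\in F_\tau(B\cup B')$ meets both and satisfies
\begin{equation}\label{adj}
\alpha\dim\Delta\ \ge\ \min\{\dim F_\tau(B),\dim F_\tau(B')\}.
\end{equation}
This defines a graph $G^\tau$ on the blocks. To obtain $\theta(\tau)$, each connected component $A$ of $G^\tau$ is treated as follows.

\begin{itemize}
\item In $SL(\alpha)$, all the blocks of $A$ are merged.
\item In $SL^*(\alpha)$, a block $B\in A$ is \emph{big} if $\alpha\,\#B\ge\max_{B'\in A}\#B'$, and \emph{small} otherwise. Each component of the subgraph of big blocks is merged. A component of the subgraph of small blocks which is adjacent to exactly one big component is added to it. The other small blocks do not change.
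\end{itemize}

We write $u_\alpha(x,y)$ and $u^*_\alpha(x,y)$ for the least $t$ such that $x,y$ share a block of $\theta(t)$, and simply $u$ in statements about both methods. These are ultrametrics.

\begin{remark}\label{basic}
The following facts are immediate for both methods.
\begin{itemize}
\item[a)] Two points of a block of $\theta(t)$ are joined by a $t$-chain inside that block. In particular $u_{SL}\le u$.
\item[b)] A block with at most $\alpha+1$ points is adjacent at $\tau$ to every block within distance $\tau$ of it.
\item[c)] If the big blocks of $A$ form a connected subgraph, then all of $A$ is merged. This applies when $A$ consists of singletons, and when a largest block of $A$ is adjacent to all the other big blocks.
\end{itemize}
\end{remark}

\section{The delay of a hierarchical clustering method}\label{S3}

\begin{definition}
The \textbf{delay} of $SL(\alpha)$ is
\[
\Lambda_\alpha(n)=\sup\frac{u_\alpha(x,y)}{u_{SL}(x,y)},
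\]
where the supremum is over all metric spaces with at most $n$ points and all pairs $x\ne y$. The delay $\Lambda^*_\alpha(n)$ of $SL^*(\alpha)$ is defined in the same way.
\end{definition}

\begin{remark}\label{edge}
The supremum does not change if $u_{SL}$ is replaced by $d$. Indeed, $u_{SL}\le d$. Conversely, if $u\le\lambda d$, the ultrametric inequality along an optimal chain gives $u\le\lambda u_{SL}$.
\end{remark}

The first lemma says what it costs to refuse a merge. The second says that a refusal has to be repeated each time the scale doubles. Both hold for either method.

\begin{lemma}\label{cost}
Let $B,B'$ be distinct blocks of $\theta(\tau^-)$ which are not adjacent at $\tau$. Suppose that a set $Z$ of diameter at most $\tau$ meets them in $c\ge1$ and $c'\ge1$ points. Then each of $B,B'$ contains a set of diameter at most $\tau$ with at least $\alpha(c+c'-1)+2$ points.
\end{lemma}

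\begin{proof}
The simplex $Z\cap(B\cup B')$ has dimension $c+c'-1$ and violates \eqref{adj}.
\end{proof}

\begin{lemma}\label{gap}
If $d(x,y)\le t<u(x,y)$, then there is a level in $(t,2t]$.
\end{lemma}

\begin{proof}
Otherwise $d(\cdot,\cdot)\le t$ is an equivalence relation. Let $Z$ be the class of $x$ and $y$, and let $\tau$ be the largest level not exceeding $t$. Then $Z$ is a union of blocks of $\theta(\tau^-)$ and $\diam Z\le\tau$. These blocks are pairwise adjacent and form a component of $G^\tau$. By Remark \ref{basic} c), $u(x,y)\le\tau$, a contradiction.
\end{proof}

Our constructions take a separation which exists at a small scale and prolong it. We state them for a general starting space, since this will be needed in Section \ref{S6}.

\begin{definition}
A \textbf{seed} is a finite metric space $Y$ with two distinct marked points $x,y$ and all its levels in $[1,3/2)\cup\{2\}$. For a given method, it is \textbf{joined} if $\theta(3/2)=\{Y\}$. It is \textbf{split} if $\theta(3/2)=\{B,B'\}$, where $x\in B$, $y\in B'$, and $B,B'$ do not satisfy the adjacency condition with $\tau=3/2$.
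\end{definition}

For instance, two points at distance $2$ form a split seed.

\section{The delay of $SL(\alpha)$}\label{S4}

Throughout this section,
\[
\gamma=2\alpha+1,\qquad g=\log\gamma>1,\qquad L=\log(n/\log n).
\]

\begin{example}
Let $\alpha=1$ and $X=\{\pm2,\pm5,\pm8,\pm9,\pm10,\pm11,\pm12\}$. At level $3$ the positive points form one block and the negative points another. For $4\le\tau<10$, both have dimension at least $4$, while a simplex meeting both lies in $\{\pm2,\pm5\}$. Hence $u_1(-2,2)\ge10$, although $u_{SL}(-2,2)=4$.
\end{example}

Here each block is protected by a dense group at the end of a chain, until the scale is large enough to reach that group from the other block. Before this happens we can attach a larger group by a longer chain.

\begin{prop}\label{P1}
Given a seed $Y$ with $M$ points and $n\ge7\gamma M$, there is a space $X\supset Y$ with at most $n$ points in which the following holds. If $Y$ is joined, then $u_\alpha(x,y)\le3/2$. If $Y$ is split, then
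\[
\log u_\alpha(x,y)\ \ge\ \frac{L^2-(\log M)^2}{2g}-O(\log n).
\]
If $M=2$, then $X$ is a subset of the line.
\end{prop}

\begin{proof}
Let $k\ge1$ be the largest integer with $7\gamma^kM\le n$. Put $s_0=3/2$, $M_0=M$ and, for $0\le i<k$,
\begin{gather*}
\ell_i=\lceil\gamma^iM/k\rceil,\qquad s_{i+1}=(\ell_i+1)s_i,\\
c_i=\alpha(M_i+2\ell_i)+1,\qquad M_{i+1}=M_i+2\ell_i+2c_i.
\end{gather*}
Glue one half-line to $Y$ at $x$ and another at $y$, measuring distances through the gluing points. On each half-line place stages $0,\dots,k-1$ in this order. Stage $i$ consists of $\ell_i$ single points followed by a \emph{group} of $c_i$ equally spaced points of diameter $1/2$. The gap before each of these single points, and before the group, is $s_i$.

The resulting space $X$ has $M_k$ points. Since $M_{i+1}=\gamma(M_i+2\ell_i)+2\le\gamma M_i+3\gamma\ell_i$,
\[
M_k\le\gamma^kM+3\sum_{i<k}\gamma^{k-i}\Big(\frac{\gamma^iM}{k}+1\Big)\le\gamma^k\Big(4M+\frac92\Big)\le n .
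\]
Each group is a block at height $1/2$. The levels in $[1,3/2)$ are those of $Y$, and below $3/2$ the partition of $Y$ evolves as if $Y$ were alone. This settles the joined case.

Suppose that $Y$ is split into $B_{-1}\ni x$ and $B'_{-1}\ni y$. Let $B_i$ and $B'_i$ be obtained by adding stages $0,\dots,i$ of the corresponding half-lines. For $i\geq0$ and $s_i\le\tau\le s_{i+1}$, these two sets do not satisfy the adjacency condition. Indeed, the last group of each is at distance greater than $(\ell_i+1)s_i=s_{i+1}$ from the other set. So a simplex meeting both avoids those two groups and has dimension less than $M_i+2\ell_i$, whereas each of the groups is a simplex of dimension $\alpha(M_i+2\ell_i)$.

We claim that for $0\le i<k$ and $s_i\le t<s_{i+1}$, the blocks of $\theta(t)$ are $B_i$, $B'_i$, and the single points and groups of later stages. At level $s_i$, the blocks $B_{i-1}$ and $B'_{i-1}$ are not adjacent, by the previous paragraph or, if $i=0$, by hypothesis. The only other pairs of blocks within distance $s_i$ are those separated by a gap of stage $i$. Each such pair includes a singleton, so it is adjacent. Thus $B_i$ and $B_i'$ are formed, and nothing else happens before $s_{i+1}$. The claim follows by induction.

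Therefore $u_\alpha(x,y)\ge s_k\ge(M/k)^k\gamma^{k(k-1)/2}$. The logarithm of the last expression is
\[
\frac{(gk+\log M)^2-(\log M)^2}{2g}-k\log k-\frac{gk}2 .
\]
To finish, use $gk+\log M=\log n-O(1)$ and $k\log k\le g^{-1}\log n\log\log n$.
\end{proof}

In this construction, multiplying the scale by about $\ell$ turns $q$ points into $\gamma q+O(\ell)$ points. We now show that no metric space does essentially better.

Fix a space with at most $n$ points and a pair with $d(x,y)=1$, and let $U=u_\alpha(x,y)$. For $t\ge2$, let $N_t=\{z: d(x,z)\le t/2\}$. Let $a(t)$ and $b(t)$ count the points of $N_t$ in the block of $\theta(t)$ containing $x$ and in the one containing $y$. Both functions are positive and nondecreasing.

\begin{lemma}\label{step1}
There is a constant $C=C(\alpha)$ with the following property. Let $t\ge2$, let $a\le a(t)$ and $b\le b(t)$ be positive integers, put $q=a+b-1$, and suppose that $a,b\ge q/5$. Then there is an integer $1\le\ell\le q$ such that
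\[
U\le C\ell t\qquad\text{or}\qquad a(C\ell t)\ge a+\alpha q+\ell .
\]
The same holds for $b$, possibly with another $\ell$.
\end{lemma}

\begin{proof}
Let $J=5\alpha+5$ and $C=5^J(2\alpha+9)$. We may assume that $U>Ct$. Consider $s=5^jt$ with $0\le j<J$, and let $B$ be the block of $x$ in $\theta(s)$. By Lemma \ref{gap}, the first level above $s$ is at most $2s<U$, so the blocks of $x$ and $y$ are not adjacent at that level. Lemma \ref{cost} with $Z=N_s$ gives a set $K\subset B$ with
\[
\diam K\le2s,\qquad \#K\ge\alpha\big(a(s)+b(s)-1\big)+2 .
\]
If $K$ meets $N_s$, then $K\subset N_{5s}$, and so $a(5s)\ge a(s)+b$. If this happens for every $j$, then $a(5^Jt)\ge a+Jb\ge a+\alpha q+1$ and we take $\ell=1$.

Otherwise, fix $s$ with $K\cap N_s=\emptyset$. Take a shortest $s$-chain in $B$ from $B\cap N_s$ to $K$, and let $p\ge0$ be the number of its interior points. They are distinct and lie outside $N_s\cup K$.

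If $p\ge(\alpha+1)q$, the first $(\alpha+1)q$ of them lie in $N_{(2\alpha+3)qs}$, and we take $\ell=q$.

If $p<(\alpha+1)q$, take $\ell=\min\{p+1,q\}$, so that $p\le(\alpha+1)\ell$. The chain and $K$ lie in $N_{(2p+7)s}\subset N_{C\ell t}$. They contain at least $p+\alpha q+2\ge\alpha q+\ell$ points of $B\setminus N_s$, as required.

The block of $y$ also meets $N_s$, so the argument applies to it as well.
\end{proof}

\begin{theorem}\label{T1}
For every $\alpha\ge1$,
\[
\log\Lambda_\alpha(n)=\frac{\big(\log (n/\log n)\big)^2}{2\log(2\alpha+1)}+O(\log n).
\]
The same estimate holds if only subsets of $\mathbb R$ are considered.
\end{theorem}

\begin{proof}
The lower bound is Proposition \ref{P1} for two points at distance $2$. By Remark \ref{edge} and scaling, it remains to bound $U$. We may assume that $U>2$.

Start with $r_0=2$ and $a_0=b_0=1$. Suppose that $r_i<U$ and that $r_i,a_i,b_i$ satisfy the hypotheses of Lemma \ref{step1}, with $q_i=a_i+b_i-1$. Let $\ell,\ell'$ be the two integers it provides, and put $\ell_i=\max\{\ell,\ell'\}$ and $r_{i+1}=C\ell_ir_i$. If $U\le r_{i+1}$, stop. Otherwise, put
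\[
a_{i+1}=a_i+\alpha q_i+\ell,\qquad b_{i+1}=b_i+\alpha q_i+\ell'.
\]
Then $\gamma q_i+\ell_i\le q_{i+1}\le(2\alpha+3)q_i\le5\alpha q_i$, so the hypotheses hold again.

While $r_i<U$ the two blocks are disjoint, so $q_i\le n$. Hence the process stops at some index $k$, and
\[
\gamma^k+\sum_{i<k}\gamma^{k-1-i}\ell_i\ \le\ q_k\ \le\ n .
\]
In particular $k\le\log n$ and $\ell_k\le n$. If $k=0$, then $U\le2Cn$. Otherwise, the inequality of arithmetic and geometric means gives $\prod_{i<k}\ell_i\le(n/k)^k\gamma^{-k(k-1)/2}$. As $U\le2C^{k+1}\ell_0\cdots\ell_k$,
\[
\log U\le kL-\frac{gk^2}2+k\log\frac{\log n}{k}+O(\log n)\le\frac{L^2}{2g}+O(\log n).\qedhere
\]
\end{proof}

\begin{remark}
Let $p_\gamma(n)$ be the number of partitions of $n$ into powers of $\gamma$. By results of Mahler \cite{Ma} and de Bruijn \cite{dB}, $\log p_\gamma(n)=L^2/(2g)+O(\log n)$. Hence $\Lambda_\alpha(n)/p_{2\alpha+1}(n)$ lies between $n^{-c}$ and $n^c$ for some $c=c(\alpha)$.
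\end{remark}

\section{The delay of $SL^*(\alpha)$}\label{S5}

The method $SL^*(\alpha)$ leaves a chain of small blocks untouched while it joins two big blocks which are far apart. When these are about to reach each other, a slight growth of one makes the other small. A new big block, only one point larger than the one it replaces, can then take over.

\begin{example}
Let $\alpha=1$ and $X=\{-5,0,1,3,5,7,8,14,20,26,27,28\}$. From level $2$ on, the points $3$ and $5$ form a bridge between the big blocks $\{0,1\}$ and $\{7,8\}$. At level $5$ the first block absorbs $-5$. At level $6$ the block $\{7,8\}$ is small, and belongs to a longer bridge ending at $\{26,27,28\}$. Nothing else is merged below $25$, so $u_1^*(3,5)\ge25$.
\end{example}

\begin{prop}\label{P2}
Let $n$ be large enough. Given a seed $Y$ with $M\le n^{1/3}$ points, there is a space $X\supset Y$ with at most $n$ points in which the following holds. If $Y$ is joined, then $u^*_\alpha(x,y)\le3/2$. If $Y$ is split, then
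\[
\log u^*_\alpha(x,y)\ge\sqrt{n/2}\,\log n-O(\sqrt n\log\log n).
\]
The last bound is also satisfied by two points at distance $2$ in a set of at most $n$ integers.
\end{prop}

\begin{proof}
Put
\[
k=\Big\lfloor\Big(1-\frac1{\log n}\Big)\sqrt{2n}\Big\rfloor,\quad
\ell=\Big\lfloor\frac{\sqrt n}{\log n}\Big\rfloor\ge3,\quad
s_j=2(\ell+1)^{j-1},\quad b_j=M+j .
\]
A \emph{run} is a set of consecutive integers. Begin with a run $H_1$ of $\alpha b_1$ points. To its right place, for $j=1,\dots,k$ in turn, $\ell$ single points and then a run $K_j$ of $b_j$ points, each preceded by a gap $s_j$. To its left place, for $j=1,\dots,k-1$, a run $R_j$ of $\alpha$ points at distance $s_{j+1}-1$ from $H_j$, and let $H_{j+1}=H_j\cup R_j$. Thus $\#H_j=\alpha b_j$. Call this set of integers $X_0$.

To obtain $X$, replace the second single point $z$ by $Y$, with $d(w,v)=|z-v|$ for $w\in Y$ and $v\in X_0\setminus\{z\}$. This is a metric because $|z-v|\ge2\geq\diam Y$. All its levels from $2$ on are integers, and
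\[
\#X\le n\Big(1-\frac1{\log n}\Big)^2+\frac{\sqrt2\,n}{\log n}+O(n^{5/6})\le n .
\]
The runs become blocks at level $1$. Below $2$, the partition of $Y$ evolves as if $Y$ were alone, which settles the joined case.

We claim that, at every level $\tau$ with $s_j\le\tau<s_{j+1}$ and $j\le k$, the only merge is that of $H_j$ with $R_j$, which occurs when $j<k$ and $\tau=s_{j+1}-1$. Assume this for the earlier levels. The only nontrivial component of $G^\tau$ then consists of $H_j$, $K_j$, the blocks of $\theta(2^-)$ lying between them, and also $R_j$ in the case just mentioned.

The intermediate blocks are single points, subsets of $Y$, and $K_1,\dots,K_{j-1}$. By Remark \ref{basic} b), they form a connected subgraph adjacent to both $H_j$ and $K_j$. The largest block of the component has $\alpha b_j$ points. So $H_j$ and $K_j$ are big, while the intermediate blocks, having fewer than $b_j$ points, are small. Moreover $d(H_j,K_j)\ge s_{j+1}>\tau$, and $R_j$, when present, is adjacent only to $H_j$. Hence $H_j$ and $K_j$ lie in different big components, and the intermediate blocks do not change. The run $R_j$, when present, is merged with $H_j$ whether it is big or small, and the next level is $s_{j+1}$. This proves the claim.

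If $Y$ is split, it follows that $u^*_\alpha(x,y)\ge s_{k+1}\ge(\sqrt n/\log n)^k$, which is the stated bound. The same proof applies to the first two single points of $X_0$.
\end{proof}

The $j$-th renewal in this construction uses about $j$ new points, so there is room for about $\sqrt{2n}$ renewals. The next lemma shows that they cannot be made cheaper.

Fix a space with at most $n$ points and a pair with $d(x,y)=1$, and let $U=u^*_\alpha(x,y)$. For $t\ge1$, let $Z_t$ be the $t$-component of $x$ and let $D_t=\max\{t,\diam Z_t\}$.

\begin{definition}
A pair $(t,h)$, with $t\geq1$ and $h$ a positive integer, is a \textbf{state} if $Z_t$ contains disjoint sets $P,P'$ with $\#P=h$ and $\#P'=\lceil h/\alpha\rceil$, each contained in a block of $\theta(t)$.
\end{definition}

\begin{lemma}\label{step2}
Let $(t,h)$ be a state with $4D_t<U$. Put
\[
b=\lceil h/\alpha\rceil,\qquad h'=\min\{h+b,\ \alpha b+1\},\qquad b'=\lceil h'/\alpha\rceil .
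\]
Then there is $\tau\in(D_t,4D_t]$ such that $(\tau,h')$ is a state and $\#(Z_\tau\setminus Z_t)\ge b'$.
\end{lemma}

\begin{proof}
By Lemma \ref{gap}, the first two levels above $D_t$ are at most $4D_t$. If at the first of them the blocks containing $P$ and $P'$ are distinct, adjacent and both big, they are merged, and we let $\tau$ be the second level. Otherwise we let $\tau$ be the first. From now on, blocks are those of $\theta(\tau^-)$. Let $H$ be the one containing $P$.

We claim that there are distinct nonadjacent blocks $E,E'\subset Z_\tau$ with $\#E\ge h'$ and $\#E'\ge b'$.

Suppose first that some block $E'\ne H$ meets $Z_t$ and is not adjacent to $H$. By Lemma \ref{cost}, both blocks have at least $\alpha h+2\ge h'$ points, and we take $E=H$.

Suppose now that every other block meeting $Z_t$ is adjacent to $H$, and let $A$ be the component of $H$ in $G^\tau$. If $P'\subset H$, then $\#H\ge h+b$. If not, the blocks containing $P$ and $P'$ are distinct and adjacent, so one of them is small by the choice of $\tau$. Both have at least $b$ points, so some block of $A$ has more than $\alpha b$ points. In either case, a largest block $E$ of $A$ has at least $h'$ points. The blocks of $x$ and $y$ belong to $A$ and are not merged, since $\tau<U$. By Remark \ref{basic} c), some big block $E'\ne E$ of $A$ is not adjacent to $E$. Being big, it has at least $b'$ points. This proves the claim, and so $(\tau,h')$ is a state.

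If $E$ or $E'$ is disjoint from $Z_t$, it supplies $b'$ points of $Z_\tau\setminus Z_t$. Otherwise they meet $Z_t$ in $c,c'\ge1$ points, and Lemma \ref{cost} gives $\#E>c+c'$. Then $E\cup E'$ has $\#E+\#E'-c-c'>b'$ points outside $Z_t$.
\end{proof}

\begin{theorem}\label{T2}
For every $\alpha\ge1$,
\[
\log\Lambda^*_\alpha(n)=\sqrt{n/2}\,\log n+O(\sqrt n\log\log n).
\]
The same estimate holds if only subsets of $\mathbb Z$ are considered.
\end{theorem}

\begin{proof}
The lower bound is in Proposition \ref{P2}. For the upper bound, notice that $(r_0,h_0)=(1,1)$ is a state, with $P=\{x\}$ and $P'=\{y\}$. Apply Lemma \ref{step2} as long as possible. Each application enlarges the component of $x$, so we obtain finitely many states $(r_i,h_i)$, $0\le i\le k$, with $U\le4D_{r_k}$. Let $b_i=\lceil h_i/\alpha\rceil$ and, for $i\geq 1$, let $n_i=\#(Z_{r_i}\setminus Z_{r_{i-1}})\ge b_i$.

The sequence $h_i$ is strictly increasing, so $b_i\ge\alpha$ for $i\ge\alpha^2$. For such $i$,
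\[
h_i+b_i\ge\alpha(b_i-1)+1+\alpha=\alpha b_i+1,
\]
and therefore $b_{i+1}=b_i+1$. Thus $n_i\ge i-\alpha^2$. Since $\sum n_i\le n$, we get $k\le\sqrt{2n}+\alpha^2$.

As $\diam Z_{r_{i-1}}\le r_i$, a shortest $r_i$-chain between two points of $Z_{r_i}$ contains at most two points of $Z_{r_{i-1}}$. Hence
\[
D_{r_i}\le(n_i+1)r_i\le8n_iD_{r_{i-1}} .
\]
Also $D_{r_0}\le n$. So $U\le4n$ if $k=0$, and otherwise
\[
U\le4n\prod_{i=1}^k8n_i\le4n(8n/k)^k .
\]
The last expression increases with $k$ for $k\le n$. Substituting the bound on $k$ gives $\log U\le\sqrt{n/2}\,\log n+O(\sqrt n)$. We conclude by Remark \ref{edge}.
\end{proof}

\section{Approximating $SL(\alpha)$ and $SL^*(\alpha)$}\label{S6}

In this section a metric space is given by its matrix of rational distances, written in binary. Recall that $\PNP$ is the class of problems decidable in polynomial time with an oracle for satisfiability. Hardness refers to polynomial time many-one reductions.

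\begin{definition}
An algorithm \textbf{approximates $u$ within $\rho$} if, given a space with $n$ points and a pair $x\ne y$, it returns a number $v$ with $v\le u(x,y)\le\rho(n)v$ whenever $n$ is large enough.
\end{definition}

Single linkage approximates each of the two methods within its delay. To show that little more is possible, we build seeds for which it is hard to tell whether they are joined or split.

Let $\varphi$ be a formula in conjunctive normal form whose variables include $z_1,\dots,z_N$. Define bits $e_1,\dots,e_N$ recursively: $e_i=1$ if and only if $\varphi$ has a satisfying assignment with $z_i=1$ and $z_j=e_j$ for all $j<i$. Krentel \cite{Kr} proved that it is $\PNP$-complete to decide whether a Boolean formula is satisfiable with last bit $1$ in its lexicographically greatest satisfying assignment. Passing to conjunctive normal form with auxiliary variables, we see that deciding whether $e_N=1$ is $\PNP$-hard.

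\begin{prop}\label{P3}
From $\varphi$ one can construct in polynomial time a seed which, for both methods, is joined if $e_N=1$ and split if $e_N=0$.
\end{prop}

\begin{proof}
Add to $\varphi$ an \emph{extra clause} consisting of a single new variable, and let $m$ be the resulting number of clauses. Let $\Gamma_i$ be the graph whose vertices are the occurrences of literals other than $\neg z_i$. Two of them are joined if they lie in different clauses and are not complementary. Call a vertex \emph{allowed} if its literal is not falsified by the values $z_j=e_j$, $j<i$. Then $e_i=1$ if and only if $\Gamma_i$ has a clique of $m$ allowed vertices. No clique has more than $m$ vertices.

The seed $Y$ is a disjoint union of \emph{parts}. There are two \emph{hubs} $S^+,S^-$, two \emph{tokens} $T_i^+,T_i^-$ for each $i<N$, and one last token $T=T_N^+=T_N^-$. Each part consists of a \emph{nucleus}, whose points are at mutual distance $1$, and of \emph{leaves}, which are at distance $1$ from one fixed point of the nucleus. For each $i\le N$ and each sign $\sigma$ we create the following leaves:
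\begin{itemize}
\item a leaf $p_i^\sigma$ of $T_i^\sigma$;
\item a copy $\Gamma_i^\sigma$ of the vertex set of $\Gamma_i$, in which, for $j<i$, occurrences of $z_j$ are leaves of $T_j^\sigma$ and occurrences of $\neg z_j$ are leaves of $T_j^{-\sigma}$, and all the other vertices are leaves of $S^\sigma$;
\item unless $(i,\sigma)=(N,-)$, a set $W_i^\sigma$ of $m$ leaves of $S^{-\sigma}$.
\end{itemize}
Let $w\ge m$ be the number of these leaves. Give $\alpha m+1$ points to the nucleus of each token and $\alpha w+1$ points to that of each hub. Finally, add further leaves to $T$ until it contains more than half of $Y$.

Put $\tau_r=1+r/(4N+1)$ for $1\le r\le2N$. Assign distance $\tau_{2i-1}$ to the edges of $\Gamma_i^\sigma$ and to the pairs formed by $p_i^\sigma$ and a vertex of $\Gamma_i^\sigma$. Assign distance $\tau_{2i}$ to all pairs in $W_i^\sigma\cup\{p_i^\sigma\}$. All remaining distances are $2$. Since the distances lie in $[1,2]$, this is a metric. Marking any $x\in S^+$ and $y\in S^-$, we obtain a seed.

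At level $1$ the parts become blocks. Write $\hat S^\sigma$ for the current block containing $S^\sigma$. While $\hat S^+\ne\hat S^-$, these two blocks do not satisfy the adjacency condition for any $\tau\in(1,3/2]$. Indeed, each vertex of a simplex meeting both is within distance $3/2$ of another part, so it is one of the $w$ leaves listed above. The simplex has dimension less than $w$, and both blocks have dimension at least $\alpha w$.

We show by induction that, just before $\tau_{2i-1}$, the blocks are the tokens of index at least $i$ and the two sets
\[
\hat S^\sigma=S^\sigma\cup\bigcup_{j<i,\ e_j=1}T_j^\sigma\cup\bigcup_{j<i,\ e_j=0}T_j^{-\sigma}.
\]
Assume this for $i$. Then $\Gamma_i^\sigma\cap\hat S^\sigma$ is exactly the set of allowed vertices. At the levels $\tau_{2i-1}$ and $\tau_{2i}$, the tokens of index greater than $i$ are isolated, and those of index $i$ have dimension $\alpha m$. A simplex meeting a token of index $i$ and another block consists of one point $p_i^\sigma$ together with a clique of $\Gamma_i^\sigma$ or a subset of $W_i^\sigma$. It satisfies \eqref{adj} exactly when it has $m$ points in the other block. A clique of $\Gamma_i^\sigma$ with $m$ vertices contains the vertex of the extra clause, which lies in $S^\sigma$, so it is never contained in $\hat S^{-\sigma}$.

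Let $i<N$. If $e_i=1$, the only edges at $\tau_{2i-1}$ join $T_i^\sigma$ to $\hat S^\sigma$, for each sign. These pairs are merged, and nothing happens at $\tau_{2i}$. If $e_i=0$, there are no edges at $\tau_{2i-1}$. The only edges at $\tau_{2i}$ come from the sets $W_i^\sigma$, and they merge $T_i^\sigma$ with $\hat S^{-\sigma}$. All these components have two blocks, so the two methods agree. This completes the induction.

Let $i=N$. If $e_N=1$, then at $\tau_{2N-1}$ the largest block, $T$, is adjacent to both of the others, and $Y$ is joined by Remark \ref{basic} c). If $e_N=0$, the only remaining merge below $3/2$ is that of $T$ with $\hat S^-$ at $\tau_{2N}$, and $Y$ is split.
\end{proof}

\begin{theorem}\label{T3}
Let $\alpha\ge1$ and $0<\varepsilon<1$, and let $(u,\Lambda)$ be either $(u_\alpha,\Lambda_\alpha)$ or $(u^*_\alpha,\Lambda^*_\alpha)$.
\begin{itemize}
\item[a)] Given $X,x,y$ and $t$, deciding whether $u(x,y)\le t$ is $\PNP$-complete.
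\item[b)] It is $\PNP$-hard to distinguish $u(x,y)\le\frac32$ from $u(x,y)>\frac32\Lambda(n)^{1-\varepsilon}$, where $n=\#X$. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm approximates $u$ within $\Lambda(n)^{1-\varepsilon}$.
\item[c)] There is $c=c(\alpha)$ such that no polynomial time algorithm approximates $u_\alpha$ within $\Lambda_\alpha(n)/n^c$, unless every problem in $\mathrm{NP}$ can be solved in time $s^{O(\log s)}$ on inputs of length $s$.
\end{itemize}
\end{theorem}

\begin{proof}
There are $O(n^2)$ levels, and $O(n^2)$ pairs of blocks at each. Condition \eqref{adj} can be tested with polynomially many queries about the existence of cliques. So the problem in a) belongs to $\PNP$. Its hardness follows from Proposition \ref{P3}.

Let $Y$ be the seed of that proposition and $M=\#Y$. By adding leaves to $T$, we may assume that $M$ exceeds any given constant. The spaces of Propositions \ref{P1} and \ref{P2} are built in time polynomial in $n$, without knowing whether $Y$ is joined or split. We may also assume that they have exactly $n$ points: adding points at a common distance from all the others, larger than the diameter, does not change $u(x,y)$.

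For b), take $n=M^r$ with a fixed integer $r\ge3$ such that $r^{-2}<\varepsilon$. If $e_N=1$, then $u(x,y)\le3/2$. If $e_N=0$, those propositions and Theorems \ref{T1} and \ref{T2} give
\[
\log u(x,y)\ge(1-r^{-2}-o(1))\log\Lambda(n),
\]
which is enough when $M$ is large.

For c), take $n=M^{\lceil\log_2M\rceil}$, so that $(\log M)^2\le\log n$. If $e_N=0$, Proposition \ref{P1} and Theorem \ref{T1} give $u_\alpha(x,y)>\frac32\Lambda_\alpha(n)/n^c$ for a suitable $c=c(\alpha)$. An algorithm as in c) would therefore compute $e_N$ in time $M^{O(\log M)}$.
\end{proof}

\section{Discussion}\label{S7}

The two unchaining rules of \cite{MP1} have very different costs. To keep two blocks apart by comparing dimensions, the number of points involved must be multiplied by $2\alpha+1$ at each renewal. To keep a bridge untouched, about $j$ new points suffice at the $j$-th renewal. This is why the first delay is quasi-polynomial and the second is stretched exponential.

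The large delays concern individual pairs of points. The final height of either dendrogram is at most $\diam X$, and so at most $n-1$ times that of single linkage.

Theorem \ref{T3} shows that replacing the clique computations by a fast heuristic gives a different clustering method. In the worst case its heights are essentially no closer to the intended ones than those of single linkage.

All our results are worst case statements for fixed $\alpha$, and they do not describe typical samples. The extremal spaces contain many equal distances, as do the bridges in the definition of bridge-unchaining in \cite{MP1}. We have not determined the delays when all distances are required to be distinct. Also, the delays are realized on the line, but our seeds use general metrics. It would be interesting to know in which Euclidean dimensions Theorem \ref{T3} remains true.

\end{document}
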